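# A Short Proof of the Finite Horizon Strict Bounded Real Lemma for LTV Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the strict bounded real lemma of Seiler, Moore, Meissen, Arcak and Packard. The setting is a linear time-varying (LTV) system and a quadratic cost on a finite horizon, with bounded coefficients and a uniformly negative definite input weight. The lemma states that a strict cost bound, solvability of a Riccati differential equation, and solvability of a strict Riccati differential inequality are equivalent. Solutions are taken to be absolutely continuous. The proof rests on one completion of squares. Finite escape is excluded because a bounded monotone scalar function has a limit, and the inequality is solved by an explicit formula.

## 1 Introduction

This paper revisits the theorem behind the finite horizon robustness analysis in [1]. That analysis alternates between a differential linear matrix inequality (DLMI) and a Riccati differential equation (RDE). The two tests agree because of a strict bounded real lemma [1, Theorem 1], which extends the induced gain results of [2, 3, 4, 5] to general quadratic costs. The difficult step is to show that a strict cost bound prevents the RDE solution from escaping in finite time.

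The contribution is a shorter proof of this lemma (Section 2). It follows one scalar quantity along trajectories: the stored energy plus the cost accumulated so far. This quantity is nonincreasing under zero input and constant under the worst-case feedback. Each of its values is therefore the cost of some input. The cost is bounded above, so the quantity has a limit at any candidate escape time, and this rules out escape. The robust performance conditions of [1] are then recovered (Section 3). Two examples show why the regularity conventions used here are necessary (Section 4).

Several other proofs are available. The proof in [1], following [4], forms a Hamiltonian boundary value problem and excludes conjugate points. It then inverts a block of the transition matrix and checks that a matrix quotient solves the RDE. Its remaining implications use an inverse system and a second, perturbed RDE. A stochastic version is proved in [6] through a convergent sequence of Lyapunov equations. The recent deterministic treatment in [7] uses closed-loop Lyapunov equations and an inverse operator, and [8] approaches these problems by conic duality. None of these constructions is needed below.

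The closest earlier work is the continuation argument that goes back to Kalman [9] and is used for a bounded real lemma in [10]. There the control problem is restarted at every time $t$. Its optimal cost is estimated from above and from below, uniformly in $t$ and over initial states of unit norm. The present proof also continues a local solution, but it needs neither the restarted problems nor the uniform estimates. It uses only that the cost from one fixed initial state at time zero is bounded above.

The simplification lies in this arrangement, and the individual ingredients are known. Completion of squares is classical [11]. Finiteness of the optimal cost for all initial states is studied in [12] and [6]. Monotonicity of storage along unforced motions belongs to dissipativity theory [13], and is used in [14, Lemma 3.1] to study the regularity of storage functions. Adding an exponential to make a differential inequality strict is a standard device [15].

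**Notation:** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and the norm of $\mathcal L_2[0,T]$ is written $\|\cdot\|$. Relations involving coefficients or derivatives hold for almost every $t$ unless stated otherwise.

## 2 Nominal Performance

### 2.1 Finite Horizon LTV Systems

Fix $0<T<\infty$. Let $A$ and $B$ be bounded, measurable matrix functions on $[0,T]$, and let

$$
\dot x=Ax+Bd,\qquad x(0)=\xi\in\mathbb R^n,\qquad d\in\mathcal L_2[0,T]. \tag{1}
$$

Two textbook facts about differential equations are used [16].

**(F1)** The solution of (1) is $x=\Phi\xi+x_d$. Here the fundamental matrix $\Phi$ is continuous and invertible on $[0,T]$, and

$$
x_d(t)=\int_0^t\Phi(t)\Phi(s)^{-1}B(s)d(s)\,ds .
$$

In particular, $d\mapsto x_d$ is a bounded linear map from $\mathcal L_2[0,T]$ to $C[0,T]$.

**(F2)** Let $f:[0,T]\times\mathbb S^n\to\mathbb S^n$ be measurable in $t$. Suppose it is bounded and Lipschitz in $Y$ on bounded sets, uniformly in $t$. Then $\dot Y+f(t,Y)=0$ has a unique absolutely continuous local solution through each point $(t_0,Y_0)$.

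### 2.2 Quadratic Cost

Let $Q,S,R$ be bounded and measurable, with $Q$ and $R$ symmetric, and let $F\in\mathbb S^n$. Define

$$
q(x,d):=x^\top Qx+2x^\top Sd+d^\top Rd,
$$

$$
J(\xi,d):=x(T)^\top Fx(T)+\int_0^Tq(x,d)\,dt,
$$

where $x$ solves (1). Write $J(d):=J(0,d)$.

Assume $R\preceq-\rho I$ for some $\rho>0$. For an absolutely continuous symmetric matrix function $P$, set

$$
\begin{aligned}
\operatorname{Ric}(P)&:=\dot P+A^\top P+PA+Q-(PB+S)R^{-1}(PB+S)^\top,\\
K_P&:=-R^{-1}(PB+S)^\top .
\end{aligned}
$$

Expanding the right side shows that, for all vectors $x$ and $d$,

$$
\begin{aligned}
&x^\top\dot Px+2x^\top P(Ax+Bd)+q(x,d)\\
&\qquad=x^\top\operatorname{Ric}(P)\,x+(d-K_Px)^\top R\,(d-K_Px).
\end{aligned} \tag{2}
$$

Along a trajectory of (1), and wherever $P$ is defined, let

$$
W(t):=x(t)^\top P(t)x(t)+\int_0^tq(x,d)\,ds .
$$

Then (2) reads

$$
\dot W=x^\top\operatorname{Ric}(P)\,x+(d-K_Px)^\top R\,(d-K_Px). \tag{3}
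$$

### 2.3 Strict Bounded Real Lemma

The next result is Theorem 1 of [1], with measurable coefficients allowed. It requires no controllability and no sign condition on $Q$ or $F$.

**Theorem 1.** *Let $A,B,Q,S,R$ be bounded and measurable on $[0,T]$, with $Q,R,F$ symmetric and $R\preceq-\rho I$ for some $\rho>0$. Then these three statements are equivalent:*

1. *For some $\epsilon>0$, every $d\in\mathcal L_2[0,T]$ satisfies $J(d)\le-\epsilon\|d\|^2$.*
2. *Some absolutely continuous $Y:[0,T]\to\mathbb S^n$ satisfies $Y(T)=F$ and $\operatorname{Ric}(Y)=0$.*
3. *For some $\epsilon>0$, some absolutely continuous $P:[0,T]\to\mathbb S^n$ satisfies $P(T)\succeq F$ and $\operatorname{Ric}(P)\preceq-\epsilon I$.*

**Proof.** $\mathbf{(3\Rightarrow1)}$ Let $k$ be a bound for $|K_P|$, so that

$$
|x|^2+|d|^2\le(1+2k^2)|x|^2+2|d-K_Px|^2 .
$$

With $\delta:=\min\{\epsilon/(1+2k^2),\,\rho/2\}$, the right side of (2) is at most

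$$
-\epsilon|x|^2-\rho|d-K_Px|^2\le-\delta\,(|x|^2+|d|^2). \tag{4}
$$

If $\xi=0$ then $W(0)=0$. Integrating (3) and using $P(T)\succeq F$ gives $J(d)\le W(T)\le-\delta\|d\|^2$.

$\mathbf{(1\Rightarrow2)}$ Let $\tau$ be the infimum of the times $t\in[0,T]$ such that the RDE has a solution on $[t,T]$ with $Y(T)=F$. By (F2), $\tau<T$ and these solutions form a single solution $Y$ on $(\tau,T]$. It suffices to show that $Y(t)$ has a limit as $t\downarrow\tau$. In that case $\dot Y$ is bounded, so $Y$ is a solution on $[\tau,T]$, and (F2) would continue it further unless $\tau=0$.

Fix $\xi$ and let $y:=\Phi\xi$ be the unforced motion. Substituting $x=y+x_d$ in the cost gives

$$
J(\xi,d)=J(\xi,0)+2y(T)^\top Fx_d(T)+2\int_0^Ty^\top(Qx_d+Sd)\,dt+J(d).
$$

The two middle terms are $O(\|d\|)$ by (F1), and the last is at most $-\epsilon\|d\|^2$. Hence

$$
\sup_dJ(\xi,d)<\infty. \tag{5}
$$

Take $P=Y$ in (3), and let $W_0$ denote $W$ along the unforced motion. Since $R\prec0$, the function $W_0$ is nonincreasing on $(\tau,T]$.

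Given $t\in(\tau,T]$, start from $\xi$, apply $d=0$ until time $t$, and apply the feedback $d=K_Yx$ afterward. This input is in $\mathcal L_2[0,T]$ because $K_Y$ is bounded on $[t,T]$. Along the resulting trajectory, (3) makes $W$ constant on $[t,T]$. Therefore

$$
W_0(t)=W(t)=W(T)=J(\xi,d).
$$

By (5), $W_0$ is bounded above, so it has a finite limit as $t\downarrow\tau$.

The integral term in $W_0$ is continuous on $[0,T]$. Thus $\xi^\top\Phi(t)^\top Y(t)\Phi(t)\xi$ converges for every $\xi$. By polarization $\Phi^\top Y\Phi$ converges. Since $\Phi$ is continuous and invertible, $Y$ converges too.

$\mathbf{(2\Rightarrow3)}$ For $\mu>0$ put

$$
P(t):=Y(t)+e^{-\mu t}I. \tag{6}
$$

Then $P(T)\succeq F$, and substitution gives

$$
\operatorname{Ric}(P)=e^{-\mu t}\Big[-\mu I+(A+BK_Y)+(A+BK_Y)^\top-e^{-\mu t}BR^{-1}B^\top\Big].
$$

Choose $\mu\ge1+2|A+BK_Y|+|BR^{-1}B^\top|$ on $[0,T]$. Since $e^{-\mu t}\le1$, the bracket is $\preceq-I$. Hence $\operatorname{Ric}(P)\preceq-e^{-\mu T}I$. ∎

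Statement 1 enters the proof only through (5). Validity of (5) for every $\xi$ is therefore a fourth equivalent statement, in agreement with [6].

## 3 Robust Performance

### 3.1 Uncertain LTV Systems

Let an LTV system $G$ with inputs $(w,d)$ and outputs $(v,e)$ be connected to a bounded, causal operator $w=\Delta(v)$. Assume that the interconnection is well-posed, so that each $d\in\mathcal L_2[0,T]$ determines unique signals in $\mathcal L_2[0,T]$. Assume also that $\Delta$ satisfies an integral quadratic constraint (IQC) [17]:

$$
\int_0^Tz^\top Mz\,dt\ge0. \tag{7}
$$

Here $M$ is symmetric, and $z$ is the output of a linear filter $\Psi$ driven by $(v,w)$ from rest. All coefficients are bounded and measurable.

Stacking the states of $G$ and $\Psi$ gives a system of the form (1) with input $u:=(w,d)$:

$$
\dot x=Ax+Bu,\qquad z=C_1x+D_1u,\qquad e=C_2x+D_2u .
$$

For $\gamma>0$, define $(Q,S,R,F)$ by one of two choices:

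- **Induced $\mathcal L_2$ gain** from $d$ to $e$: take $q(x,u)=z^\top Mz+|e|^2-\gamma^2|d|^2$ and $F=0$.
- **$\mathcal L_2$-to-Euclidean gain** from $d$ to $e(T)$, assuming $D_2(T)=0$: take $q(x,u)=z^\top Mz-\gamma^2|d|^2$ and $F=C_2(T)^\top C_2(T)$.

### 3.2 DLMI and RDE Conditions

The following corollary collects Theorems 6 and 7 and Corollary 8 of [1]. The margin $\epsilon$ is quantified existentially.

**Corollary 2.** *Under the assumptions of Section 3.1, and for either choice of cost, these statements are equivalent:*

1. *There are $\epsilon>0$ and an absolutely continuous $P:[0,T]\to\mathbb S^n$ with $P(T)\succeq F$ and*

$$
\begin{bmatrix}\dot P+A^\top P+PA+Q&PB+S\\(PB+S)^\top&R\end{bmatrix}\preceq-\epsilon I. \tag{8}
$$

2. *$R\preceq-\rho I$ for some $\rho>0$, and $\operatorname{Ric}(Y)=0$ has an absolutely continuous solution on $[0,T]$ with $Y(T)=F$.*

*Either statement implies that the corresponding gain of the interconnection, started from rest, is less than $\gamma$.*

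**Proof.** The quadratic form of the matrix in (8) is the left side of (2), with $u$ in place of $d$. If (8) holds, then $x=0$ gives $R\preceq-\epsilon I$, and $u=K_Px$ gives $\operatorname{Ric}(P)\preceq-\epsilon I$. Theorem 1 then supplies $Y$. Conversely, given $Y$, the function (6) satisfies (8) with margin $\delta$ by (4).

In either case Theorem 1 gives $J(u)\le-\epsilon'\|u\|^2\le-\epsilon'\|d\|^2$ for some $\epsilon'>0$. Apply this to the signals of the interconnection and discard the nonnegative term (7). It follows that $\|e\|^2$, respectively $|e(T)|^2$, is at most $(\gamma^2-\epsilon')\|d\|^2$. ∎

## 4 Examples

The statement in [1] has piecewise continuous coefficients, assumes $R(t)\prec0$ for all $t$, and calls $Y$ and $P$ differentiable. For continuous coefficients, Theorem 1 yields that statement verbatim (see Appendix A). At discontinuities the wording must be read as in Theorem 1. Two scalar examples with $A=B=S=F=0$ show why.

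### 4.1 Uniform Negativity of $R$

Let $Q=0$, $R(0)=-1$, and $R(t)=-t$ for $t>0$. Then $R(t)<0$ for all $t$, and $Y=0$ solves the RDE. However, $J(d)=-\int_0^Tt\,d(t)^2\,dt$, so inputs concentrated near $t=0$ violate statement 1.

The hypothesis $R\prec0$ must therefore include the one-sided limits of $R$. By compactness this is the condition $R\preceq-\rho I$. The proof of $(2\Rightarrow1)$ in [1] uses the same uniform bound.

### 4.2 Corners of $Y$

Let $R=-1$, and let $Q$ be a step function with a jump inside $(0,T)$. Statement 1 holds because $J(d)=-\|d\|^2$. The RDE gives $Y(t)=\int_t^TQ\,ds$, which has a corner. Thus $Y$ cannot be required to be differentiable at the jumps of the coefficients.

## 5 Conclusions

The finite horizon strict bounded real lemma was proved for bounded coefficients and a uniformly negative definite input weight. Identity (3) provides both the dissipation inequality and the monotone function that rules out finite escape. Formula (6) converts the RDE solution into a strictly feasible point of the DLMI without solving another differential equation.

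## A Differentiable Solutions

This appendix is not used in the proof of Theorem 1. It checks that working with absolutely continuous solutions loses nothing relative to [1]. Suppose the coefficients are bounded and continuous outside a finite set $E$, with $R(t)\preceq-\rho I$ for all $t$. Write $\operatorname{Ric}(P)=\dot P+f(t,P)$.

The integral form of the RDE shows that $Y$ is continuously differentiable off $E$, and hence so is the function $P$ in (6). The equation and the inequality hold at every point off $E$. For continuous coefficients $E$ is empty.

Even when $E$ is not empty, statement 3 can be met at every $t$ by a continuously differentiable function. Take $P$ from (6), and choose $c>0$ with $f(t,P(t))-cI\preceq-\epsilon I$ for all $t$. Let $\chi:[0,T]\to[0,1]$ be continuous and equal to $1$ near $E$. Define

$$
\tilde P(T):=P(T),\qquad\dot{\tilde P}:=(1-\chi)\dot P-\chi cI .
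$$

This derivative is continuous, and $\dot{\tilde P}+f(t,P)\preceq-\epsilon I$ everywhere. Moreover, $\tilde P\to P$ uniformly as $\int_0^T\chi\,dt\to0$. Hence $\operatorname{Ric}(\tilde P)\preceq-\tfrac{\epsilon}{2}I$ everywhere once this integral is small enough.

Conversely, let $P$ be differentiable everywhere and satisfy the inequality everywhere. Then $\dot P\preceq c'I$ for some $c'$. For each vector $a$, the function $a^\top P(t)a-c'|a|^2t$ is monotone, so its derivative is integrable. An everywhere differentiable function with an integrable derivative is absolutely continuous [18, Theorem 7.21]. Thus $P$ satisfies statement 3 of Theorem 1.
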